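# The Exact Error Floor of Label-Free Hamiltonian Learning in Linear Response: With Unlimited Geometries, One Fock Matrix Is Worth Two Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation with the self-consistent field (SCF) map trains a Hamiltonian model from a few solver calls per geometry. When the model cannot represent the converged Hamiltonians, training can stall above the best error that the model allows. We determine this floor exactly in linear response: predictions are linear in the parameters, the SCF map is linearized on the occupied–virtual entries, and the response metric is known. Suppose a learner may sample unlimited geometries but may make only $b$ Fock builds and $s$ energy calls on each. The best worst-case ratio of its squared error to that of the best model is

$$1+\frac{\omega}{\sinh^2\big((2b+s)\rho\big)},\qquad \rho=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

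Here $\kappa$ and $\omega$ bound the conditioning of the SCF response and of the error metric. One Fock matrix therefore lowers the floor exactly as much as two scalar energies. Regression on DIIS-type corrections needs at least twice as many builds as the optimal learner. The lower bound comes from two laws of geometries, in dimension nearly linear in $2b+s$, that require opposite predictions but give every adaptive learner within the budget exactly the same distribution of observations. It extends to the nonlinear SCF map of a convex model functional.

## 1 Introduction

Kohn–Sham density functional theory finds a Hamiltonian by iterating the SCF map, at the price of one Fock build per iteration. Networks can predict this Hamiltonian from the geometry, but converged training labels are expensive. On-policy self-distillation (OPSD; Anonymous, 2026) avoids them. It runs a few SCF cycles from the model's prediction and regresses the model on the result.

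The analysis of OPSD gives two quantitative guarantees. If the teacher contracts errors by a factor $q$, the limiting error is at most $1/\sqrt{1-q^2}$ times the best error in the prediction family (Theorem 4 of that paper). On a single geometry, a scalar residual reward can need a number of calls proportional to the number of model directions, while matrix feedback does not (its Theorem 2). These results leave open whether a better learner could lower the limiting error with the same calls. They also leave open whether more geometries can make up for shallow or scalar feedback.

We answer both questions in the linear-response setting of that analysis. Charge two units for a Fock build and one for an energy. With $n$ units per geometry and unlimited geometries, the optimal worst-case error in the response metric is exactly $\coth(n\rho)$ times the best representable error. A closed formula also holds in any other metric (§4). The OPSD guarantee can thus be improved by doubling the effective number of SCF cycles, and no further. Scalar energies reach the same floor as Fock matrices with twice as many calls per geometry, whatever the size of the model.

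The main difficulty is the lower bound. Existing matrix–vector lower bounds show that a short computation learns little about a randomly rotated instance (Chewi et al., 2024; Dereziński et al., 2026; Shamir, 2026). A learner with unlimited geometries can amplify any nonzero signal, so here the calls must reveal nothing at all. We achieve this by making the eigenvalue multiplicities random in a way that cancels every trace of a hidden sign. The construction attains the sharp Chebyshev constant in nearly linear dimension. Earlier work is discussed in Appendix B.

## 2 Preliminaries

We first fix the model and define the error floor. The main symbols are listed in Appendix A.

**Linear response.** Let $x\in\mathbb R^p$ collect the occupied–virtual entries of a Hamiltonian, and let $x^\star$ be their self-consistent values. The response metric weights entry $(a,i)$ by $2/(\epsilon_a-\epsilon_i)$. As in Theorem 1 of Anonymous (2026), this metric is assumed known, and we use coordinates in which it is Euclidean.

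The Jacobian $A$ of the SCF residual is then symmetric, and it is positive definite at a stable solution. We rescale so that $I\preceq A\preceq\kappa I$, with $\kappa>1$ known. In the notation of that paper, $\kappa=(1+\Lambda)/\delta_{\rm stab}$. The residual and the energy are

$$r(x)=A(x-x^\star),\qquad Q(x)=\tfrac12(x-x^\star)^\top A(x-x^\star)+E_0 .$$

**Prediction family.** The model predicts $\Psi\theta$, where $\theta\in\mathbb R^D$ is shared and $\Psi\in\mathbb R^{p\times D}$ depends on the geometry. A pretrained offset is absorbed into $x^\star$. Errors are measured by $\|v\|_W^2=v^\top Wv$, where $I\preceq W\preceq\omega I$. The response metric has $\omega=1$. For the Frobenius metric, $\omega$ is the ratio of the largest to the smallest occupied–virtual energy difference.

A *geometry* is a tuple $(\Psi,W,A,x^\star,E_0)$. A law of geometries is *admissible* if it obeys the bounds on $A$ and $W$ and has finite moments of all orders. We write

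$$R(\theta)=\mathbb E\,\|\Psi\theta-x^\star\|_W^2,\qquad R_{\min}=\min_\theta R(\theta).$$

**Solver calls.** A learner draws $N$ independent geometries and sees $\Psi$ and $W$ for each. A *Fock build* at $x$ returns $r(x)$ and $Q(x)$. An *energy call* returns only $Q(x)$. Calls may be randomized, adaptive, and interleaved across geometries, and their points need not be model predictions. All other computation is free.

**Definition 1** (Error floor). A factor $C$ is *attainable* with a given budget per geometry if there are learners $\hat\theta_N$ within that budget such that

$$\Pr\big[R(\hat\theta_N)>C^2R_{\min}+\delta\big]\to0\quad\text{as }N\to\infty$$

for every $\delta>0$ and every admissible law, in all dimensions $p$ and $D$. The *floor* is the infimum of the attainable factors.

**Chebyshev polynomials.** Let $\rho=\rho(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, so that $\cosh\rho=\frac{\kappa+1}{\kappa-1}$. With $T_n$ the Chebyshev polynomial, put

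$$q_n=\frac1{\cosh(n\rho)},\qquad \varphi_n(\lambda)=q_n\,T_n\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right).$$

Then $\varphi_n(0)=1$ and $|\varphi_n|\le q_n$ on $[1,\kappa]$.

## 3 Distillation with random probes

The optimal learner differs from OPSD in two ways. Its corrections are accurate only on average, and it first fits them with a model of twice the size.

### 3.1 Randomized corrections

Fix a prediction $x$ and write $e=x-x^\star$. Let $\xi$ be a standard Gaussian vector, and let $f=\frac12(e+\xi)^\top M(e+\xi)+\text{const}$ with $M$ symmetric. Gaussian integration by parts gives

$$\mathbb E[f\,\xi]=Me,\qquad \mathbb E[f\,(\xi\xi^\top-I)]=M. \tag{1}$$

An energy call at $x+\xi$ supplies such an $f$ with $M=A$. A Fock build also supplies $\frac12\|r\|^2$, for which $M=A^2$.

Make $b$ Fock builds and $s$ energy calls at independent perturbations of $x$, and let $n=2b+s$. Multiplying estimates from distinct calls gives an unbiased estimate of $A^ke$ for each $1\le k\le n$. The polynomial $1-\varphi_n$ has no constant term, so a linear combination $\hat d$ of these estimates satisfies

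$$\mathbb E\,\hat d=(I-\varphi_n(A))\,e. \tag{2}$$

On average, $x-\hat d$ is the output of $n$ Chebyshev-accelerated SCF cycles.

### 3.2 Fitting in an enlarged family

Fitting in the metric $W$ can make a contracting teacher diverge (Anonymous, 2026, Appendix C.7). We instead fit in the response metric, using the features $U=[\Psi,\ W\Psi]$. We then project onto the original family, which needs no further calls.

> **Algorithm 1** (Distillation with random probes)
>
> 1. Split the geometries into $2D+1$ nearly equal groups. Assign them the parameters $\vartheta=0$ and the $2D$ unit vectors.
> 2. On each geometry, form $\hat d$ at $x=U\vartheta$. Average $U^\top\hat d$ within each group.
> 3. Interpolate these averages by an affine function of $\vartheta$. Find its zero $\hat\vartheta$ on the range of the empirical Gram matrix of $U$.
> 4. Return the least-squares fit of $\Psi\theta$ to $U\hat\vartheta$ in the metric $W$.

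### 3.3 A variant for Fock builds

The variance in (2) grows with $p$. With Fock builds alone, this can be avoided. Write $1-\varphi_{2b}(\lambda)=a_1\lambda+\lambda^2h(\lambda)$, where $\deg h\le2b-2$. Build at $x=U(\vartheta+\xi)$, with $\xi$ standard Gaussian in $\mathbb R^{2D}$, and call the residual $r$.

Since $r(x+v)-r(x)=Av$, the other $b-1$ builds give $Ar,\dots,A^{b-1}r$, and hence $r^\top h(A)r$. By Gaussian integration by parts,

$$a_1U^\top r+\tfrac12\,\xi\;r^\top h(A)r$$

has the same mean as $U^\top\hat d$. Its norm is bounded in terms of $b$, $\kappa$, $\|U\|$, $\|\xi\|$, and $\|x-x^\star\|$ alone.

For $b=1$, the auxiliary fit minimizes the mean of $Q-\|r\|^2/(2(\kappa+1))$. An optimal one-build objective thus *subtracts* a multiple of the self-consistency loss from the energy.

## 4 Theoretical results

Our first theorem says that no learner has a better worst-case guarantee than Algorithm 1. All proofs are in Appendix C.

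**Theorem 1** (Exact error floor). *In the setting of Section 2, allow $b$ Fock builds and $s$ energy calls per geometry, and let $n=2b+s\ge1$. The floor is*

$$C_n=\sqrt{1+\frac{\omega}{\sinh^2(n\rho)}},$$

*and Algorithm 1 attains it. In the response metric, $C_n=\coth(n\rho)$.*

The lower bound follows from a stronger statement. A learner has *budget $n$* if, on each geometry, twice its number of Fock builds plus its number of energy calls is at most $n$. It may choose this split adaptively.

**Theorem 2** (Perfectly indistinguishable laws). *Let $n\ge1$ and $0<\varepsilon\le1/8$. There are admissible laws $\mu_+$ and $\mu_-$ with $D=1$, $E_0=0$, and*

$$p=O\big(n\,\varepsilon^{-2}\log(n/\varepsilon)\big),$$

*where the implied constant is absolute, such that $\mu_-$ is obtained from $\mu_+$ by negating $x^\star$ and the following hold.*

*(i) For every $N$ and every learner with budget $n$, the full record of features, calls, and answers has the same distribution under $\mu_+$ and $\mu_-$. This remains true if $x^{\star\top}Ax^\star$ is revealed for every geometry.*

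*(ii) With $\gamma=(1-6\varepsilon)q_n$, both laws satisfy*

$$\frac{R(0)}{R_{\min}}\ge1+\frac{\omega\gamma^2}{1-\gamma^2+40(\omega-1)\varepsilon}.$$

*Consequently, under one of the two laws, the learner has error at least $R(0)$ with probability at least $1/2$. This holds even if it may output an arbitrary nonlinear function of $(\Psi,W)$.*

The dimension does not depend on $N$, $\kappa$, or $\omega$. For fixed $\varepsilon$ it is optimal up to a logarithm, because $p+1$ Fock builds determine $x^\star$.

## 5 Consequences

**SCF teachers.** Call a teacher a *$b$-cycle Krylov teacher* if its correction at $x$ lies in $\operatorname{span}\{Ae,\dots,A^be\}$, with coefficients that may depend on the instance. In linear response this covers damping and DIIS, with or without acceptance tests and trust-radius clipping.

**Proposition 1** (Krylov teachers lose a factor of two). *There is a single geometry on which $\theta=0$ is a fixed point of least-squares distillation from every $b$-cycle Krylov teacher, in the response metric or in $W$, and $R(0)/R_{\min}=C_b^2$.*

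For $\omega=1$, the OPSD bound with a Chebyshev teacher is $1/\sqrt{1-q_b^2}=C_b$, so it is tight for this class. The same builds allow $C_{2b}$. Moreover, $b$ energies already attain $C_b$.

This is consistent with the separation between scalar and matrix feedback in Anonymous (2026). That result counts calls on one geometry, whereas Algorithm 1 pools directional information from many geometries.

**Residual rewards.** The choice of scalar matters.

**Corollary 1** (Residual norms). *If each geometry allows $s\ge1$ calls that return only $\|r(x)\|$, the squared floor is $1+\omega/\sinh^2\big(s\,\rho(\kappa^2)\big)$.*

For large $\kappa$, we have $\rho(\kappa)\sim2/\sqrt\kappa$. One energy is then worth about $\sqrt\kappa$ residual norms. Table 1 illustrates the three floors.

Table 1: **Floors with one call per geometry, for $\omega=1$.** The values of $\kappa$ are computed from the stretched-water data in Table 4 of Anonymous (2026). Entries are worst-case factors at that $\kappa$, not measured errors.

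| Stretch | $\kappa$ | Residual norm | Energy, or best Krylov teacher | Fock build, best learner |
|---|---|---|---|---|
| 1.0 | 2.88 | 1.61 | 1.14 | 1.01 |
| 1.4 | 4.59 | 2.40 | 1.30 | 1.04 |
| 1.8 | 8.75 | 4.43 | 1.65 | 1.13 |
| 2.2 | 18.17 | 9.11 | 2.25 | 1.35 |

**A few converged labels.** Removing a fixed fraction of the excess error requires deeper calculations on a number of geometries proportional to the number of parameters.

**Corollary 2** (Adding labels). *Fix $D\ge1$. Suppose a learner has budget $n$, except on at most $N_0\le D$ geometries of its choice, where its calls are unlimited. For every $N$, some admissible law with $D$ parameters, and with the same $p$, $R(0)$, and $R_{\min}$ as in Theorem 2, gives*

$$\mathbb E\,R(\hat\theta)-R_{\min}\ge(1-N_0/D)\,\big(R(0)-R_{\min}\big).$$

**The nonlinear SCF map.** The lower bound survives when the solver may be called far from the solution.

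**Proposition 2** (Nonlinear realization). *Each geometry in Theorem 2 defines convex quadratic functionals $\mathcal E_\tau$ of the density matrix, for two electrons in $p+1$ orthonormal basis functions. Each has a unique self-consistent Hamiltonian, with gap at least $2$, and the residual Jacobian at $\tau=0$ is $A$.*

*For $\tau>0$, Theorem 2(i) holds for exact Fock builds and energies at arbitrary symmetric matrices. Measure $R$ by the squared Frobenius error of the off-diagonal block against the exact self-consistent Hamiltonian. Then the final conclusion of Theorem 2 holds, and $R(0)/R_{\min}$ tends to its value in Theorem 2 as $\tau\to0$.*

## 6 Conclusion

In linear response with unlimited geometries, the error floor depends on the solver budget only through $2b+s$. Random probes attain this floor, and two perfectly indistinguishable laws show that it cannot be lowered.

The result concerns worst-case limiting error on the occupied–virtual entries, under a cap on the total calls per geometry. We do not determine how many geometries are needed to approach the floor, and our energy-only estimator has high variance. The equivalence also measures information rather than running time, since an energy typically costs about as much as a Fock build. Finally, the hard instances use model kernels. Molecular Coulomb integrals may have structure that permits a lower floor.

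## References

N. Agarwal, B. Bullins, and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 18, 2017.

P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

Anonymous. On-policy self-distillation for learning Kohn–Sham Hamiltonians. Under review for ICLR 2027, 2026.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. arXiv:2103.05032, 2021.

C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

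S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71(4), 2024.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. *COLT*, 2026. arXiv:2602.04842.

G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33, 1979.

A. T. James. Distributions of matrix variates and latent roots derived from normal samples. *Annals of Mathematical Statistics*, 35, 1964.

W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

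K. Nguyen, P. Ellinas, A. Bhagavathula, and P. L. Donti. Cheap thrills: Effective amortized optimization using inexpensive labels. arXiv:2603.05495, 2026.

O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

H. Zhang et al. Self-consistency training for density-functional-theory Hamiltonian prediction. arXiv:2403.09560, 2024.

# Appendix

## A Notation

| Symbol | Meaning | Defined |
|---|---|---|
| $A$, $\kappa$ | Residual Jacobian and its spectral bound | §2 |
| $W$, $\omega$ | Error metric and its spectral bound | §2 |
| $\Psi$, $\psi$ | Features; their single column when $D=1$ | §2, C.1 |
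| $R$, $R_{\min}$ | Squared error and its minimum over the family | §2 |
| $\varphi_n$, $q_n$ | Chebyshev residual polynomial and its maximum on $[1,\kappa]$ | §2 |
| $\lambda_j$, $\sigma_j$ | Chebyshev nodes and signed weights | C.1 |
| $K$, $y$, $c$ | $A-I$, $Ax^\star$, and $x^{\star\top}Ax^\star$ | C.3 |
| $\mathcal C_n$ | Cone containing the linear tests available with budget $n$ | C.3 |

## B Related work

**Training from inexpensive solver calls.** The response-metric formulation and the questions studied here come from Anonymous (2026). Zhang et al. (2024) train on the SCF residual, and Nguyen et al. (2026) use inexact labels for amortized optimization. Charles and Konečný (2021) and Wang (2026) analyze the bias of prescribed local update rules on families of quadratics. Our lower bound places no restriction on the update rule.

**Approximation factors.** The factor $1/\sqrt{1-q^2}$ for projected fixed points goes back to the work of Tsitsiklis and Van Roy (1997), and the estimate in Appendix C.2 is the usual Galerkin argument. Mou et al. (2020) prove matching lower bounds for noisy observations of one operator. Their ambient dimension must grow with the sample size, and at fixed dimension the factor can be brought to one. Amortila et al. (2023) find optimal factors in off-policy evaluation. In our setting, the learner chooses noiseless calls adaptively, and the floor persists at fixed dimension.

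**Matrix–vector lower bounds.** Deterministic bounds are due to Nemirovski and Yudin (1983). Braverman et al. (2020) treat randomized algorithms using Wishart matrices. Chewi et al. (2024) reduce adaptive algorithms to block Krylov methods.

Dereziński et al. (2026) sharpen this reduction. They show that a function that is $\alpha$-inapproximable in degree $t$ requires about $t/2$ products for its spectral sum, in dimension of order $t^6/\alpha^2$. Shamir (2026) proves a bound for linear systems in dimension quadratic in the number of products, and Chen et al. (2026) treat complex spectra. These results bound the success probability on one instance. Theorem 2 gives exact equality of distributions, as unlimited sampling requires, and covers any mixture of products and function values.

**Borrowed ideas.** The weights in Lemma 1 are those of the classical worst case for Krylov methods (Greenbaum, 1979). Degree doubling for quadratic forms underlies Gauss quadrature (Golub & Meurant, 2010). Gaussian probes are standard (Nesterov & Spokoiny, 2017), as are products of independent Hessian estimates (Agarwal et al., 2017). Lemma 3 is a variant of the relation between Gaussian and Haar averages in the theory of zonal polynomials (James, 1964). Theorem 2 can be viewed as a rotation-invariant analogue of the link between bounded indistinguishability and approximate degree (Bogdanov et al., 2016). To our knowledge, the cancellation in Lemma 2 and its amplification in Lemma 4 are new.

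## C Theory and proofs

### C.1 Chebyshev weights and the proof of Proposition 1

**Lemma 1.** *There are $1=\lambda_0<\dots<\lambda_n=\kappa$ and weights $\sigma_j$ of sign $(-1)^j$ such that*

$$\sum_j|\sigma_j|=1,\qquad \sum_j\sigma_j=q_n,\qquad \sum_j\sigma_j\lambda_j^k=0\quad(1\le k\le n).$$

*Proof.* Take $\lambda_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}n$, so that $\varphi_n(\lambda_j)=(-1)^jq_n$. Let $\ell_j$ be the Lagrange basis at these nodes, and set $\sigma_j=q_n\ell_j(0)$. The value $\ell_j(0)=\prod_{l\ne j}\lambda_l/(\lambda_l-\lambda_j)$ has sign $(-1)^j$. Every polynomial $f$ of degree at most $n$ satisfies $\sum_j\sigma_jf(\lambda_j)=q_nf(0)$. Apply this to $\varphi_n$, $1$, and $\lambda^k$. ∎

*Proof of Proposition 1.* Take $n=b$ and

$$A=\operatorname{diag}(\lambda_j),\quad \psi_j=\sqrt{|\sigma_j|},\quad x_j^\star=(-1)^j\psi_j,\quad W=I+(\omega-1)\psi\psi^\top .$$

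Lemma 1 gives $\psi^\top A^kx^\star=0$ for $1\le k\le b$. Also, $W\psi=\omega\psi$. At $\theta=0$, every Krylov correction is therefore orthogonal to $\psi$ in both metrics, and the fitted update vanishes.

Finally, $R(\theta)=1-q_b^2+\omega(\theta-q_b)^2$. Since $q_b^2/(1-q_b^2)=1/\sinh^2(b\rho)$, we get $R(0)/R_{\min}=C_b^2$. ∎

**Why a random rotation is not enough.** One might pad this example, rotate it at random, and hide the sign of $x^\star$. A build at $0$ reveals $y=Ax^\star$. An energy call at a standard Gaussian $\xi$ then reveals $\xi^\top A\xi$, and

$$\mathbb E\big[(\psi^\top\xi)(y^\top\xi)e^{-t\xi^\top A\xi/2}\big]=\pm\det(I+tA)^{-1/2}\sum_j\frac{\sigma_j\lambda_j}{1+t\lambda_j}.$$

The right side is nonzero for large $t$. With enough geometries, budget $3$ thus reveals the sign, for every $n$ and in every dimension. The construction below randomizes the spectrum so that changes in the determinant cancel this signal.

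### C.2 The upper bound in Theorem 1

Work in the Hilbert space of square-integrable $\mathbb R^p$-valued functions of the geometry, with $\langle u,v\rangle=\mathbb E\,u^\top v$. Let $\mathcal V$ and $\mathcal S$ be the spans of the columns of $\Psi$ and $U$. Pointwise multiplication by $\varphi_n(A)$ is self-adjoint and has norm at most $q=q_n<1$. Hence there is a unique $\bar x\in\mathcal S$ with

$$(I-\varphi_n(A))(\bar x-x^\star)\perp\mathcal S. \tag{3}$$

*(a) The limit of Algorithm 1.* The vector $U^\top\hat d$ is a polynomial in the geometry and the probes, so it is integrable. By (2) and the law of large numbers, the affine function in step 3 converges almost surely to

$$\vartheta\mapsto\mathbb E\,U^\top(I-\varphi_n(A))(U\vartheta-x^\star).$$

The kernel of the empirical Gram matrix of $U$ almost surely equals that of $\mathbb E\,U^\top U$ after finitely many samples. On its orthogonal complement, the limiting linear part is positive definite. Thus $\hat\vartheta$ is eventually well defined, and $U\hat\vartheta\to\bar x$. Before that, the algorithm may return $0$.

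The same reasoning applies to step 4. It gives $\Psi\hat\theta\to\Pi^W\bar x$, where $\Pi^W$ is the $W$-orthogonal projection onto $\mathcal V$.

*(b) Error of the auxiliary fit.* Write $x^\star=u+z$ with $u\in\mathcal S$ and $z\perp\mathcal S$, and put $v=\bar x-u$. Testing (3) against $v$ gives

$$\|v\|^2=\langle v,\varphi_n(A)(v-z)\rangle\le q\|v\|\sqrt{\|v\|^2+\|z\|^2}.$$

Therefore $\|v\|^2\le\frac{q^2}{1-q^2}\|z\|^2$. Since $\mathcal V\subseteq\mathcal S$ and $W\succeq I$, we also have $\|z\|^2\le R_{\min}$.

*(c) Error after projection.* Since $W\mathcal V\subseteq\mathcal S$, we have $\Pi^Wz=0$. Hence $\Pi^W\bar x-\Pi^Wx^\star=\Pi^Wv$. By Pythagoras, the limiting error is

$$R_{\min}+\|\Pi^Wv\|_W^2\le R_{\min}+\omega\|v\|^2\le C_n^2R_{\min}.\qquad∎$$

### C.3 A cancellation identity

Encode a geometry with $D=1$ by

$$X=(K,\psi,y,c)=(A-I,\ \psi,\ Ax^\star,\ x^{\star\top}Ax^\star).$$

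This is a point of the Euclidean space $\mathcal X=\mathrm{Sym}(p)\times\mathbb R^p\times\mathbb R^p\times\mathbb R$. For $\zeta=(\Theta,\alpha,\beta,t)$, the inner product is

$$\langle\zeta,X\rangle=\operatorname{Tr}(\Theta K)+\alpha^\top\psi+\beta^\top y+tc.$$

A $p\times p$ matrix $Z$ acts by $Z\cdot X=(ZKZ^\top,Z\psi,Zy,c)$. The adjoint of this map is the action of $Z^\top$. Define

$$\mathcal C_n=\{\zeta:\ \dim(\operatorname{range}\Theta+\operatorname{span}\beta)\le n\}.$$

This cone is preserved by the action of every matrix.

**Diagonal geometries.** Let $d=n+1$, let $L$ be a positive integer, and set $p=4dL$. There are $2d$ *types* $(j,\pm)$, with $0\le j\le n$. Reserve $2L$ coordinates for each type. Given counts $m\in\{0,\dots,L\}^{2d}$, call $2m_{j,\pm}$ of the coordinates of type $(j,\pm)$ *active*.

The matrix $A$ is diagonal. On an active coordinate $k$ of type $(j,\pm)$, set

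$$A_{kk}=\lambda_j,\qquad \psi_k\sim\mathcal N(0,v_j),\qquad x_k^\star=\pm(-1)^j\psi_k,\qquad v_j=\frac{|\sigma_j|}{2L},$$

with independent Gaussians. On every other coordinate, set $A_{kk}=1$ and $\psi_k=x_k^\star=0$. Let $X_m$ be the resulting random point of $\mathcal X$. Write $\mathbf e_{j,\pm}$ for the unit count vectors.

**Lemma 2** (Removing one pair of coordinates). *Let $Z$ have independent standard Gaussian entries, independent of $X_m$. Fix $\zeta\in\mathcal C_n$ and put $F(m)=\mathbb E\,e^{i\langle\zeta,Z\cdot X_m\rangle}$. For every $m\in\{1,\dots,L\}^{2d}$,*

$$\sum_{j=0}^n\big[F(m-\mathbf e_{j,+})-F(m-\mathbf e_{j,-})\big]=0 .$$

*Proof.* The variable $\langle\zeta,Z\cdot X_m\rangle$ is a sum of independent contributions from the active coordinates. Consider a coordinate $k$ of type $(j,\pm)$. Let $z$ be column $k$ of $Z$, and write $\psi_k=\sqrt{v_j}\,g$. Its contribution is

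$$(\lambda_j-1)z^\top\Theta z+\sqrt{v_j}\,g\,u_\pm^\top z+t\lambda_jv_jg^2,\qquad u_\pm=\alpha\pm(-1)^j\lambda_j\beta .$$

This is a quadratic form in the standard Gaussian vector $(z,g)$. If $B$ is its symmetric matrix, two such coordinates contribute the factor $1/\Delta_{j,\pm}$, where $\Delta_{j,\pm}=\det(I-2iB)$.

Put $G(\lambda)=I-2i(\lambda-1)\Theta$. Expanding the bordered determinant gives

$$\Delta_{j,\pm}=(1-2it\lambda_jv_j)\det G(\lambda_j)+v_j\,u_\pm^\top\operatorname{adj}G(\lambda_j)\,u_\pm .$$

It follows that

$$\Delta_{j,+}-\Delta_{j,-}=\frac2L\,\sigma_j\lambda_j\;\alpha^\top\operatorname{adj}G(\lambda_j)\,\beta .$$

Let $S=\operatorname{range}\Theta+\operatorname{span}\beta$. The matrix $G(\lambda)$ is block diagonal with respect to $S\oplus S^\perp$, and its second block is the identity. Hence $\operatorname{adj}G(\lambda)\,\beta=\operatorname{adj}(G(\lambda)|_S)\,\beta$. This is a polynomial in $\lambda$ of degree at most $n-1$. Lemma 1 now gives $\sum_j(\Delta_{j,+}-\Delta_{j,-})=0$.

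Finally, $F(m-\mathbf e_{j,\pm})=F(m)\Delta_{j,\pm}$, which proves the claim. ∎

### C.4 From Gaussian matrices to rotations

A Gaussian matrix $Z$ distorts the spectrum of $K$. The next lemma replaces it by a Haar-distributed orthogonal matrix $O$, with no error.

**Lemma 3.** *Let $\bar\nu$ be a finite signed measure on $\mathcal X$ with $\int e^{a\|X\|}d|\bar\nu|<\infty$ for some $a>0$. If*

$$\int\mathbb E_Z\,e^{i\langle\zeta,Z\cdot X\rangle}\,d\bar\nu(X)=0\qquad\text{for all }\zeta\in\mathcal C_n,$$

*then the same holds with $O$ in place of $Z$.*

*Proof.* Fix $k\ge0$. Let $\mathsf T(Z)$ be the induced action on $\mathcal X^{\otimes k}$, and define

$$\mathcal U=\operatorname{span}\{\zeta^{\otimes k}:\zeta\in\mathcal C_n\},\qquad \Gamma=\mathbb E\,\mathsf T(Z),\qquad H=\mathbb E\,\mathsf T(O).$$

Every $\mathsf T(Z)$ preserves $\mathcal U$, so $\Gamma$ and $H$ do too. The operator $H$ is an orthogonal projection.

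The matrix $Z$ has the law of $O\Sigma O'$. Here the three factors are independent, $O$ and $O'$ are Haar distributed, and $\Sigma$ is diagonal with positive entries. Thus $\Gamma=H\,\mathbb E[\mathsf T(\Sigma)]\,H$.

Each $\mathsf T(\Sigma)$ is positive definite. Therefore $\Gamma$ is self-adjoint and injective on the range of $H$. It maps the finite-dimensional space $H\mathcal U$ into itself, and hence onto itself. In particular, $H\mathcal U\subseteq\Gamma\mathcal U$.

Let $M_k=\int X^{\otimes k}d\bar\nu$. Apply the hypothesis to $w\zeta$ and differentiate $k$ times at $w=0$. This gives $M_k\perp\Gamma\mathcal U$, and so $M_k\perp H\mathcal U$.

Since $k$ is arbitrary, all derivatives at zero of

$$w\mapsto\int\mathbb E_O\,e^{iw\langle\zeta,O\cdot X\rangle}d\bar\nu$$

vanish. Because $\|O\cdot X\|=\|X\|$, this function is analytic in a strip around the real axis. It therefore vanishes at $w=1$. ∎

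### C.5 Amplifying the cancellation

Lemma 2 changes only one pair of coordinates. We now combine many copies of it to reverse almost all the signs. The *flip* of a count vector exchanges $m_{j,+}$ and $m_{j,-}$ for every $j$.

**Lemma 4.** *Let $0<\varepsilon\le1/8$ and $L=\lceil4\varepsilon^{-2}\log(96d^2/\varepsilon^3)\rceil$. There is a law $\pi_+$ on $\{0,\dots,L\}^{2d}$, with flip $\pi_-$, that has the following properties.*

*(i) The characteristic functions of $O\cdot X_m$ under $m\sim\pi_+$ and $m\sim\pi_-$ agree on $\mathcal C_n$.*

*(ii) The numbers $a_\pm=\mathbb E_{\pi_+}[m_{j,\pm}]/L$ do not depend on $j$. They satisfy $a_+\ge1-\varepsilon$ and $a_-\le3\varepsilon$.*

*Proof.* For a function $f$ on $\mathbb Z^{2d}$, define

$$(\mathcal Df)(m)=\sum_j\big[f(m+\mathbf e_{j,-})-f(m+\mathbf e_{j,+})\big].$$

Put $T=(1-\varepsilon)L$. For $0\le t\le T$, let $g_t$ be the mass function of the independent counts

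$$m_{j,+}=L-\operatorname{Poisson}(t),\qquad m_{j,-}=L-\operatorname{Poisson}(T-t).$$

Differentiating the Poisson probabilities gives $\partial_tg_t=-\mathcal Dg_t$. Hence

$$g_0-g_T=\mathcal D\int_0^Tg_t\,dt. \tag{4}$$

These counts can be negative. To keep the cancellation exact, we truncate before applying $\mathcal D$:

$$\bar g=\mathbf 1_{\{1,\dots,L\}^{2d}}\int_0^Tg_t\,dt,\qquad \nu=\mathcal D\bar g.$$

*(a) Exact cancellation.* The function $\nu$ is supported on $\{0,\dots,L\}^{2d}$. Summation by parts and Lemma 2 give

$$\sum_m\nu(m)F(m)=\sum_m\bar g(m)\sum_j\big[F(m-\mathbf e_{j,-})-F(m-\mathbf e_{j,+})\big]=0 .$$

Each $X_m$ has an exponential moment, because its entries are constants, Gaussians, or quadratic forms in Gaussians. Lemma 3 therefore applies to $\bar\nu=\sum_m\nu(m)\operatorname{Law}(X_m)$.

The flip sends $g_t$ to $g_{T-t}$. It thus preserves $\bar g$ and negates $\nu$. Let $\pi_+$ and $\pi_-$ be the normalized positive and negative parts of $\nu$, which is nonzero by part (b). They are flips of each other and have the same normalizing constant. This proves (i).

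*(b) Separation.* Bernstein's inequality gives

$$\Pr\big[|\operatorname{Poisson}(T)-T|\ge\varepsilon L\big]\le\delta:=2e^{-\varepsilon^2L/2}.$$

By stochastic domination and a union bound, each $g_t$ has mass at most $2d\delta$ outside $\{1,\dots,L\}^{2d}$. The operator $\mathcal D$ has norm at most $2d$ on $\ell^1$. From (4),

$$\|\nu-(g_0-g_T)\|_1\le\eta:=4d^2L\delta\le\varepsilon/3 .$$

The last step uses $Le^{-\varepsilon^2L/4}\le4/\varepsilon^2$ and the choice of $L$.

Let $\mathcal G$ be the set on which $m_{j,+}=L$ and $m_{j,-}\le2\varepsilon L$ for every $j$. Then $g_0(\mathcal G)\ge1-d\delta\ge1-\eta$ and $g_T(\mathcal G)=0$. The positive part of $\nu$ has total mass at most $1+\eta$. Therefore

$$\pi_+(\mathcal G)\ge\frac{1-2\eta}{1+\eta}\ge1-\varepsilon .$$

This gives the bounds in (ii). The construction is invariant under permutations of $j$, so the means do not depend on $j$. ∎

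### C.6 From fixed calls to adaptive learners

The answers are real numbers, so the passage to adaptive calls needs an approximation argument.

**Lemma 5.** *Suppose that for every fixed list of calls within budget $n$, the initially revealed data and the answers for one geometry have the same joint distribution under two laws. Then every learner with budget $n$, using any finite number of independent geometries, has the same distribution of records under both laws.*

*Proof.* Condition on the learner's random seed. Pad its run with null calls, so that it makes exactly $nN$ calls. A call consists of a geometry index, a call type, and a point. We regard the possible calls as a closed subset of a Euclidean space.

*(a) Finitely many choices.* Suppose first that each decision rule takes finitely many values. Split any event according to the sequence of calls made. Each piece is an event about the initial data and the answers to one fixed list of calls. By the hypothesis and the independence of the geometries, it has the same probability under both laws.

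*(b) General rules.* Work under the equal mixture of the two $N$-fold product laws. We construct learners of type (a) whose records converge in probability to the true record. The construction is by induction on the number of calls.

Suppose this has been done for the first $k$ calls. By the theorems of Lusin and Tietze, the next decision rule agrees with a continuous function of the true history, except on an event of arbitrarily small probability. Evaluate this function at the approximate history, and round the result to a sufficiently large and fine finite set of calls. This approximates the next call arbitrarily well in probability.

The indices and types then agree with the true ones with probability tending to one. Replacing any call that would exceed the budget by a null call therefore preserves convergence. The answers also converge, because $r$ and $Q$ are continuous in the point. This completes the induction.

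Convergence in probability under the mixture implies convergence in distribution under each law. The equality from (a) passes to the limit. ∎

### C.7 Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Take $L$ and $\pi_\pm$ from Lemma 4. Let $\mu_\pm$ be the law of the geometry $O\cdot X_m$ with $m\sim\pi_\pm$, completed by

$$E_0=0,\qquad W=I+(\omega-1)\frac{\psi\psi^\top}{\|\psi\|^2}.$$

Every count vector in the support has active coordinates, so $\psi\ne0$ almost surely. Both laws are admissible, and $p=4dL$ has the stated size. Flipping $m$ negates $x^\star$, up to a permutation of coordinates that the rotation absorbs.

*(i) Identical records.* The answers at a point $x$ are

$$r(x)=x+Kx-y,\qquad Q(x)=\tfrac12\|x\|^2+\tfrac12x^\top Kx-y^\top x+\tfrac12c .$$

Fix Fock builds at $x_1,\dots,x_b$ and energy calls at $x_1',\dots,x_s'$, with $2b+s\le n$. Consider any linear functional of $\psi$, $c$, and the answers. Let $w_l$ be its coefficient vector on $r(x_l)$.

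This functional equals a constant plus $\langle\zeta,X\rangle$. Both $\beta$ and the range of $\Theta$ lie in

$$\operatorname{span}\{x_1,w_1,\dots,x_b,w_b,x_1',\dots,x_s'\}.$$

Thus $\zeta\in\mathcal C_n$. By Lemma 4(i), the joint characteristic function of $\psi$, $c$, and the answers is the same under both laws. The matrix $W$ is a function of $\psi$, so Lemma 5 proves (i).

*(ii) The error ratio.* By symmetry, it suffices to work under $\mu_+$. Put $q=q_n$ and $a=a_++a_-\ge7/8$. Lemmas 1 and 4 give

$$\mathbb E\|\psi\|^2=\mathbb E\|x^\star\|^2=a,\qquad \mathbb E\,\psi^\top x^\star=a\bar\gamma,\qquad \bar\gamma=q\,\frac{a_+-a_-}{a_++a_-}.$$

Here $q\ge\bar\gamma\ge q\frac{1-4\varepsilon}{1+2\varepsilon}\ge\gamma$. Since $W\psi=\omega\psi$, we have $R(\theta)=R(0)+\omega a(\theta^2-2\bar\gamma\theta)$. With $Y=\psi^\top x^\star-\bar\gamma\|\psi\|^2$, it follows that

$$R(0)-R_{\min}=\omega a\bar\gamma^2,\qquad R_{\min}=a(1-\bar\gamma^2)+(\omega-1)\,\mathbb E\frac{Y^2}{\|\psi\|^2}. \tag{5}$$

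The variable $Y$ is a sum of the terms $\psi_k^2$, with coefficients $\pm(-1)^j-\bar\gamma$ of size at most $2$. In particular, $Y^2/\|\psi\|^2\le2|Y|$.

Compare $Y$ with its value $Y_0$ at the counts $m_{j,+}=L$ and $m_{j,-}=0$, using the same Gaussians. Then

$$\mathbb E|Y-Y_0|\le2(1-a_++a_-)\le8\varepsilon .$$

Also, $0\le\mathbb EY_0=q-\bar\gamma\le6\varepsilon$ and $\operatorname{Var}Y_0\le4\sum_j\sigma_j^2/L\le4\varepsilon^2$. Hence $\mathbb E|Y|\le16\varepsilon$, and the last expectation in (5) is at most $32\varepsilon\le40a\varepsilon$. Substituting this and using $\bar\gamma\ge\gamma$ proves (ii).

*The consequence.* Let $f$ be any predictor that depends on $(\psi,W)$, and let $R_\pm(f)$ be its error under $\mu_\pm$. The parallelogram identity gives

$$R_+(f)+R_-(f)=2\,\mathbb E\|f\|_W^2+2R(0)\ge2R(0). \tag{6}$$

Every output therefore has error at least $R(0)$ under at least one law. By (i), the distribution of the output is the same under both. One of the two events thus has probability at least $1/2$. ∎

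*Proof of Theorem 1.* Appendix C.2 shows that $C_n$ is attainable. As $\varepsilon\to0$, the bound in Theorem 2(ii) tends to $1+\omega q_n^2/(1-q_n^2)=C_n^2$.

Given $C<C_n$, choose $\varepsilon$ and $\delta>0$ with $R(0)>C^2R_{\min}+\delta$. For every $N$, the learner exceeds this threshold with probability at least $1/2$ under $\mu_+$ or $\mu_-$. One of these two fixed laws serves for infinitely many $N$, so $C$ is not attainable. ∎

### C.8 Proofs of the corollaries

*Proof of Corollary 1.* The quantity $\frac12\|r(x)\|^2$ is the energy of the geometry with Jacobian $A^2$ and $E_0=0$. Squaring is a bijection between symmetric matrices with spectrum in $[1,\kappa]$ and those with spectrum in $[1,\kappa^2]$. The upper bound of Theorem 1 therefore applies with $\kappa^2$. So does the lower bound, because the laws in Theorem 2 have $E_0=0$. ∎

*Proof of Corollary 2.* Draw independent uniform signs $\varsigma_1,\dots,\varsigma_D$. To draw a geometry, choose a uniform block $i\in\{1,\dots,D\}$, sample from $\mu_{\varsigma_i}$, and place $\psi$ in column $i$ of an otherwise zero $\Psi$. Then $R(\theta)=D^{-1}\sum_iR_{\varsigma_i}(\theta_i)$.

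Let $\mathcal B_i$ be the event that no geometry in block $i$ exceeds budget $n$. Condition on the block assignments and on all data outside block $i$. Stop the learner just before it would exceed the budget in block $i$. By Theorem 2(i), the event $\mathcal B_i$ and the output on that event are jointly independent of $\varsigma_i$. Equation (6) gives

$$\mathbb E\,R_{\varsigma_i}(\hat\theta_i)\ge R_{\min}+\Pr(\mathcal B_i)\big(R(0)-R_{\min}\big).$$

At least $D-N_0$ of these events occur in every run. Average over $i$, and fix signs for which the expected error is at least its mean. ∎

### C.9 Proof of Proposition 2

Split a symmetric matrix $\mathbf P$ of size $p+1$ into the entry $P_{00}$, the column $P_{v0}\in\mathbb R^p$, and the block $P_{vv}$. With $u=W^{1/2}P_{v0}$, define

$$\mathcal E_\tau(\mathbf P)=2\operatorname{Tr}(WP_{vv})+2\tau y^\top u+u^\top Ku .$$

This functional is convex because $K\succeq0$. Its gradient is the Fock matrix

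$$\mathbf F(\mathbf P)=\begin{pmatrix}0&h^\top\\ h&2W\end{pmatrix},\qquad h=W^{1/2}(\tau y+Ku). \tag{7}$$

The model predicts $h=\tau\theta W^{1/2}\psi$.

*(a) Simulating the calls.* For $\tau>0$ and $x=-u/\tau$,

$$\tau y+Ku=-\tau r(x)-u,\qquad \mathcal E_\tau(\mathbf P)=2\operatorname{Tr}(WP_{vv})-\|u\|^2+\tau^2\big(2Q(x)-c\big).$$

Each call is therefore simulated by one call of the same type in Theorem 2, where $c$ may be revealed for free. Theorem 2(i) carries over.

*(b) Existence and uniqueness.* A matrix of the form (7) has lowest eigenvalue $\epsilon_1\le0$. By interlacing, its next eigenvalue is at least $2$. Its two-electron density is thus unique and continuous in $h$. The SCF map on $h$ is continuous with bounded range, so Brouwer's theorem gives a fixed point.

Suppose $\mathbf P\ne\mathbf P'$ are both self-consistent. Each is the unique density that minimizes the inner product with its own Fock matrix. Adding the two strict inequalities gives $\langle\mathbf F(\mathbf P)-\mathbf F(\mathbf P'),\mathbf P-\mathbf P'\rangle<0$. This contradicts convexity.

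*(c) The limit $\tau\to0$.* The occupied orbital of (7) is proportional to $(1,-z)$, where $z=(2W-\epsilon_1I)^{-1}h$. Its density has

$$u=-SW^{-1/2}h,\qquad S=\frac{2W(2W-\epsilon_1I)^{-1}}{1+\|z\|^2}.$$

Here $0\prec S\preceq I$, and $S\to I$ as $h\to0$. In the response coordinate $W^{-1/2}h$, the residual Jacobian at $\tau=0$ is therefore $I+K=A$.

Write the self-consistent column as $h=\tau W^{1/2}x_\tau$. Then $(I+KS)x_\tau=y$. Taking the inner product with $Sx_\tau$ gives

$$\|Sx_\tau\|^2\le x_\tau^\top Sx_\tau\le y^\top Sx_\tau .$$

Hence $\|Sx_\tau\|\le\|y\|$ and $\|x_\tau\|\le\kappa\|y\|$. It follows that $h\to0$, $S\to I$, and $x_\tau\to A^{-1}y=x^\star$. By dominated convergence, this limit also holds in mean square.

The squared Frobenius error of the off-diagonal blocks is $2\tau^2\|\theta\psi-x_\tau\|_W^2$. Thus $R(0)/R_{\min}$ converges as claimed. Finally, $S$ is even in $h$, so uniqueness shows that negating $y$ negates $x_\tau$. Equation (6) and its consequence therefore hold for every $\tau>0$. ∎
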